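\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Near}{\mathcal{R}}

\title{Certifiably Optimal Rule Lists and Decision Trees\\
for Continuous Data in Near-Linear Smoothed Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that minimizes regularized empirical risk exactly, over all real cut
points, for rule lists and decision trees with continuous attributes. Its answer is
certified on every input. If the continuous attributes of an arbitrary data set are
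perturbed by Gaussian noise, then for any fixed regularization parameter its expected running
time is $N\operatorname{polylog}N$, where $N$ is the number of observations. Exhaustive search
over $k$ cut points takes time $N^k$. The result covers single-clause lists and trees without
restriction, and lists of conjunctions whose distinct cut points are separated by a given
resolution. It also bounds the number of near-optimal models and lists them. The main tools
are a square-root form of the similar support bound and an isolation lemma for near-optimal
models. The shape of the noise matters: with Laplace or uniform noise of constant magnitude,
the problem remains as hard as parameterized Clique.
\end{abstract}

\section{Introduction}

When a prediction has serious consequences, we would like a model that a person can read,
and we would like to know that no equally simple model does better. \citet{corels} showed that
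both wishes can be met. Their algorithm, CORELS, finds the rule list that minimizes a
regularized empirical risk and certifies that it is optimal.

That certificate is relative to a set of antecedents chosen in advance. An attribute such as
blood pressure must first be cut into categories, and nothing is certified about other cut
points. One would rather leave the cut points blank, as in Figure~\ref{fig:list}, and let the
algorithm fill them in. But each blank has about $N$ possible values, so a list with $k$ blanks
has about $N^k$ completions, and adjacent completions are almost indistinguishable.
\citet{corels} name continuous variables and highly correlated features as limitations of
their method. They also prove a \emph{similar support bound}, which is meant for
almost indistinguishable candidates, and leave its efficient use open. Continuous variables
reappear among the challenges posed by \citet{rudin22}.

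\begin{figure}[t]
\begin{algorithmic}
\State \textbf{if} $(smoker)$ \textbf{and} $(pressure>\square)$ \textbf{then predict} $yes$
\State \textbf{else if} $(creatinine>\square)$ \textbf{and} $(albumin\le\square)$ \textbf{then predict} $yes$
\State \textbf{else if} $(pressure>\square)$ \textbf{then predict} $yes$
\State \textbf{else predict} $no$
\end{algorithmic}
\caption{An illustrative rule list with four cut points left to the optimizer.}
\label{fig:list}
\end{figure}

We show that Gaussian measurement error reduces the factor $N^k$ to a power of $\log N$.
Let an adversary choose all attributes and labels, and then add Gaussian noise to the continuous
attributes. We find and certify the exact optimum on the resulting data in expected time
$N\operatorname{polylog}N$ per choice of rules with blanks (Theorem~\ref{thm:main}). Up to the
polylogarithmic factor, this is the cost of evaluating a single completion. We do not assume
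that the labels are noisy, that an accurate model exists, or that the optimum is unique.

The algorithm is a branch-and-bound procedure with three kinds of bounds. The first is
geometric. Regularization keeps cut points apart, and this lets us divide the neighborhood of
any model into a few cells of much smaller diameter. The second is a pruning bound. The
similar support bound says that models which disagree on $r$ observations differ in loss by at most~$r$.
After subtracting a polynomial fitted to the data, we certify a bound of about $\sqrt r$. The
third is a counting bound. Whatever the adversary does, the models within about $\sqrt r$ mistakes
of the optimum fit, in expectation, in a polylogarithmic number of balls of radius $r$. Since the last two
bounds match, few cells survive at any scale, from $r=N$ down to single observations.

It is natural to expect that any noise of bounded density would do. This is false unless Clique
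is fixed-parameter tractable: Laplace and uniform noise of constant magnitude leave the
problem hard, as does Gaussian noise of magnitude $N^{-c}$ (Theorem~\ref{thm:hard}).

\section{Related Work}

The bounds of CORELS were extended to trees by \citet{hu19} and \citet{lin20}, who binarize
continuous attributes. \citet{mctavish22} guess a small set of cut points, which gives up optimality
over the rest. \citet{mazumder22} and \citet{brita25} search all cut points by branch-and-bound;
the latter use a similar support bound to skip nearby cut points. \citet{heile26} enumerate
near-optimal trees on continuous attributes. We know of no running time bound for these exact methods
in which the exponent of $N$ is independent of the model size.

The closest guarantee is due to \citet{kobourov22}. For $J$ attributes, they find a smallest tree
that makes \emph{no mistakes} in time $O(N^{2J+1}J)$, or in time $O((s^3J)^sN^{1+o(1)})$ if it has $s$ splits.
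The second algorithm binary searches for each cut point. This works because a perfect
tree remains perfect on a subset of the data, and it does not extend to minimizing a large number of mistakes.
Already the best single box is hard to find as the dimension grows \citep{backurs16}; like
theirs, our lower bound encodes a clique in a weighted box.

Our input model is that of \citet{spielman04}. \citet{kalai08} use a different smoothing to learn
trees over Boolean product distributions. Our counting bound descends from the isolation lemmas of
\citet{mulmuley87} and \citet{beier06}. In their settings random weights make the optimum unique, whereas our
objective is an integer and ties are common. Our proof uses a chain argument in the manner of
\citet{erdos45}. The closest analysis is that of \citet{grill18}, who count near-optimal points of a
one-dimensional Brownian motion without drift and deduce that branch-and-bound maximizes it with
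polylogarithmically many queries. Our objective has many dimensions and an adversarial drift. We also borrow the
idea of a Whitney decomposition \citep{whitney34}, the disagreement coefficient of \citet{hanneke07}, and the
neighbor lists that \citet{harpeled06} use to construct nets.

\section{Learning Optimal Rule Lists with Continuous Attributes}

We first define the problem (\S\ref{sec:notation}) and state the main result (\S\ref{sec:objective}).
After an outline (\S\ref{sec:framework}), we derive the bounds that the algorithm uses.

\subsection{Notation}\label{sec:notation}

The training data are $\{(x_n,c_n,y_n)\}_{n=1}^N$, with $N\ge2$, continuous attributes $x_n\in\mathbb R^J$,
categorical attributes $c_n$, and labels $y_n\in\{0,1\}$. For $0<\sigma\le1$, the data are
\emph{$\sigma$-smoothed} if the $x_n$ are independent and $x_n\sim\mathcal N(a_n,\sigma^2I)$, where
the centers $a_n\in[0,1]^J$ and all $c_n$ and $y_n$ are arbitrary but fixed.

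A \emph{template} is a conjunction of a condition on the categorical attributes, possibly vacuous,
and at most $w\ge1$ clauses $x_j\le\square$ or $x_j>\square$. Filling the blanks with real \emph{cut points}
gives an antecedent. We are given $M$ templates, fixed before the noise is drawn, and a model may use a
template more than once. We treat two settings.
\begin{itemize}
\item[(A)] Each template is purely categorical or is a single clause, so $w=1$. The models are either all rule lists
or all binary decision trees whose tests are antecedents. Cut points are unrestricted. For uniform notation we put $\gamma=1$.
\item[(B)] Templates are arbitrary. The models are the rule lists in which any two cut points on the same attribute
are equal or at least $\gamma$ apart, for a given resolution $0<\gamma\le1$.
\end{itemize}
The length $|d|$ of a model $d$ is its number of non-default rules or internal nodes.
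We count arithmetic operations, square roots and comparisons on real numbers at unit cost, and likewise
evaluations of categorical conditions. Constants in $O(\cdot)$ are absolute.

\subsection{Objective Function and Main Result}\label{sec:objective}

Let $L(d)$ be the number of training mistakes of $d$. For $0<\lambda\le1/2$, the objective of \citet{corels} is
\[
R(d)=L(d)/N+\lambda|d|.
\]
The better constant model has $R\le1/2$, so optimal models have length at most $K=\lfloor1/(2\lambda)\rfloor$.
We consider only models of such length. They have at most $k=wK$ cut points. A model is
\emph{$\Delta$-optimal} if $R(d)\le\min R+\Delta/N$. Two models are \emph{equivalent} if they differ only in their
cut points and make the same predictions on the training data. Put
\[
\Lambda=\frac{w\log_2N}{\lambda\sigma\gamma}\ \ge\ 2k .
\]

\begin{theorem}[Certified optimization in near-linear smoothed time]\label{thm:main}
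In each setting there is a deterministic algorithm that takes the data, the templates, $\lambda,\gamma,\sigma$, and
$0\le\Delta\le\lambda N/2$. On every input, it outputs a list of $\Delta$-optimal models that contains an
equivalent of every $\Delta$-optimal model. On $\sigma$-smoothed data, the expected size of the list is at most
\[
M^K\Lambda^{O(k^2)}(1+\Delta)^{2k},
\]
and the expected running time is at most $N$ times this bound.
\end{theorem}

With $\Delta=0$ we obtain an exact optimum in expected time $N M^K\Lambda^{O(k^2)}$. The factor $M^K$ is
already present for categorical data. The remaining factor is $N^{1+o(1)}$ whenever $k^2\log\Lambda=o(\log N)$.
For fixed $\lambda$ and $w$, this allows any $\sigma,\gamma\ge N^{-o(1)}$.

\subsection{Optimization Framework}\label{sec:framework}

The proof rests on the following observations.
\begin{itemize}
\item In a near-optimal model, cut points that can affect the same observation through the same attribute are far apart.
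(\S\ref{sec:frames}, Lemma~\ref{lem:frames})
\item On small cubes, smoothed data look uniform. (\S\ref{sec:uniform}, Lemma~\ref{lem:uniform})
\item Around any model, the search space splits into a few cells, each small compared with its distance from that
model. (\S\ref{sec:undecided}, Theorem~\ref{thm:undecided})
\item Similar models have very similar losses, up to a computable polynomial. (\S\ref{sec:sqrt}, Theorem~\ref{thm:sqrt})
\item A few balls cover all near-optimal models. (\S\ref{sec:count}, Theorem~\ref{thm:count})
\end{itemize}

A \emph{skeleton} is a model, including its label predictions, whose cut points are symbols $\theta_1,\theta_2,\dots$.
In setting~(A) every cut point has its own symbol, and every parameter vector $\theta$ is \emph{feasible}.
In setting~(B), equal cut points on an attribute share a symbol, and the skeleton records the order of the symbols
on each attribute. There $\theta$ is feasible if consecutive symbols increase by at least $\gamma$.
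There are $M^K\Lambda^{O(k)}$ skeletons, and we handle them one at a time.

We view a skeleton as a decision tree with at most $4^k$ leaves. Each node tests a categorical condition or a
comparison $x_j\le\theta_i$, and no symbol occurs twice on a path. In setting~(B), take the complete tree that makes
all the tests. We write $f_\theta$ for the classifier and $L(\theta)$ for its number of mistakes.
A \emph{cell} is a closed axis-parallel box of parameter vectors. An observation is \emph{undecided} by a cell if
its members do not all predict alike on it. Checking the corners of the cell determines this.

\begin{lemma}[Enumeration within a cell]\label{lem:enum}
If a cell $Q$ leaves $u$ observations undecided, then in time $N(u+1)^k\Lambda^{O(k)}$ we can list at most $(u+1)^k$
feasible points of $Q$, including an equivalent of every feasible point of $Q$.
\end{lemma}
\begin{proof}
Consider the vectors $\alpha\in Q$ in which each $\alpha_i$ is the lower end of its interval or the value of an undecided
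observation. There is a least feasible vector $\theta'\ge\alpha$, found by one pass through the ordered symbols.
List it if it lies in $Q$. Given a feasible $\theta\in Q$, round each coordinate down to the nearest choice $\alpha_i$.
Then $\alpha\le\theta'\le\theta$, so $\theta'\in Q$, and each undecided observation compares with $\theta'$ as it does
with $\theta$. The other observations receive the same prediction throughout $Q$.
\end{proof}

Since $\gamma\le1$, cut points outside the range of the data can be moved to within $k$ of that range without
affecting predictions or feasibility. Lemma~\ref{lem:enum}, applied to one large cell, therefore gives an
\emph{exhaustive search} of a skeleton in time $N(N+1)^k\Lambda^{O(k)}$. If $N<\Lambda^{C_1k}$ for a constant $C_1$,
this already proves Theorem~\ref{thm:main}. From now on we assume $N\ge\Lambda^{C_1k}$, with $C_1$ so large that the
quantities written $\Lambda^{O(k)}$ are at most $N$. Exhaustive search then takes time $O(N^{5k})$. We call an event
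\emph{negligible} if its probability is $O(N^{-10k})$.

\subsection{Lower Bound on the Separation of Cut Points}\label{sec:frames}

Set
\[
m=\lceil\log_2N\rceil,\qquad\tau=20km,\qquad h=\frac{\lambda\sigma\gamma}{100k\tau},
\]
so that $\tau$ and $1/h$ are $\Lambda^{O(1)}$. A \emph{bin} is an interval $(lh,(l+1)h]$ with $l$ an integer.
The data pass the \emph{screening test} for a skeleton if, on each continuous attribute that it uses, all values lie in
$(-\tau,\tau)$ and every closed interval of length $2h$ holds fewer than $\lambda N/2$ of them. Sorting suffices to check this.

A \emph{frame} assigns to each symbol $\theta_i$ the closure $I_i\subseteq[-3\tau,3\tau]$ of a bin, subject to one condition:
\begin{equation}\label{eq:sep}
\text{two symbols on the same attribute and the same path have distinct, non-adjacent bins.}
\end{equation}
We write $\Theta=\prod_iI_i$, and $F$ for the set of feasible points of $\Theta$. A skeleton has $\Lambda^{O(k)}$ frames.

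\begin{lemma}[Lower bound on separation]\label{lem:frames}
Let $\Delta\le\lambda N/2$. If the data pass the screening test for a skeleton, then every $\Delta$-optimal model
with that skeleton is equivalent to a feasible point of one of its frames.
\end{lemma}
\begin{proof}
We may assume that all cut points lie in $[-2\tau,2\tau]$. It suffices to show that two symbols on the same attribute
and path differ by more than $2h$. In setting~(B) this holds because $\gamma>2h$.

In setting~(A) we use the support argument of \citet{corels}. If a leaf held fewer than $\lambda N/2$ observations,
then replacing its parent by its sibling's subtree would lower $NR$ by more than $\lambda N/2\ge\Delta$. This operation
takes lists to lists. So every leaf holds at least $\lambda N/2$ observations. If a path compares one attribute with $t$ and
later with $t'$, then one child of the later node receives only observations with values between $t$ and $t'$.
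The screening test gives $|t-t'|>2h$.
\end{proof}

Thus it is enough to search frames. For the rest of this section, fix a frame with $F\ne\emptyset$ and at least one
symbol. The length is constant on a frame, so we need only minimize $L$.

\subsection{Local Uniformity}\label{sec:uniform}

Let the skeleton use $D\le k$ continuous attributes. We identify observation $n$ with a point, still called $x_n$,
that consists of these $D$ values and its \emph{pattern} of outcomes on the skeleton's categorical conditions.
A \emph{cube} is a product of $D$ bins together with a pattern. Its \emph{neighbors} have the same pattern and
are shifted by at most one bin in each attribute. Let $\X$ be the union of the $\Lambda^{O(k)}$ cubes within
$[-2\tau,2\tau]^D$. By a \emph{box} we mean an axis-parallel box inside one of these cubes. For a subset $E$ of a cube,
$|E|$ is its volume relative to the cube.

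Let $\hat\nu$ be the measure on $\X$ that counts observations, and let $\nu=\E\hat\nu$. They define pseudometrics on $\Theta$:
\[
\hat\rho(\theta,\theta')=\hat\nu(f_\theta\ne f_{\theta'}),\qquad
\rho(\theta,\theta')=\nu(f_\theta\ne f_{\theta'}).
\]
The algorithm uses $\hat\rho$. The analysis also uses $\rho$, which is not random. Call observation $n$ \emph{near} a cube $S$
if it has the pattern of $S$ and its center is within $\ell_\infty$ distance $\sigma\tau$ of $S$. Let $N_S\le N$ be
the expected number of near observations in $S$. Throughout, $r_0=\Lambda^{O(k)}$ denotes one sufficiently large quantity.

\begin{lemma}[Local uniformity]\label{lem:uniform}
For $\sigma$-smoothed data and every cube $S\subseteq\X$, the density of each near observation varies by at most a factor of $2$
over $S$ and its neighbors, and the other observations contribute at most $1$ to $\nu(S)$. For $\omega=\nu$, every box $B\subseteq S$ satisfies
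\begin{equation}\label{eq:flat}
\tfrac14N_S|B|-O(\tau)\ \le\ \omega(B)\ \le\ 4N_S|B|+O(\tau).
\end{equation}
Outside a negligible event, the following also hold.
\begin{itemize}
\item[(a)] In every box $B$, the number of observations of each label is within $O(\sqrt{\tau\nu(B)}+\tau)$ of its mean.
\item[(b)] Inequality \eqref{eq:flat} holds for $\omega=\hat\nu$. Moreover, $\hat\rho\le2\rho+r_0$.
\item[(c)] The data pass the screening test.
\end{itemize}
\end{lemma}
\begin{proof}
This is a routine concentration argument, given in Appendix~\ref{app:uniform}.
\end{proof}

\subsection{Undecided Support Bound}\label{sec:undecided}

Distance between parameter vectors says little about distance between models. A cut point may be hidden by other
rules, or matter only on a sliver whose width depends on other cut points. We avoid a case analysis by using a grid
that is refined geometrically around a given model.

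For a cell $Q\subseteq\Theta$ and $z\in\Theta$, let $U(Q)$ be the set of points of $\X$ where the members of $Q$ do not
all agree. Let $V(Q,z)$ be the set where all of them disagree with $f_z$. For every $\theta\in Q$, within $\X$,
\begin{equation}\label{eq:sandwich}
V(Q,z)\subseteq\{f_\theta\ne f_z\}\subseteq U(Q)\cup V(Q,z).
\end{equation}
Given $0<\xi\le1$, put $\zeta=\xi/(32k)$. Let $T_i$ consist of the endpoints of $I_i$ and the cut points of $z$ that lie in $I_i$ and
concern the attribute of $\theta_i$. Cut $I_i$ at each $t\in T_i$ and at the points $t\pm(1+\zeta)^lh/N$, for $l=0,1,\dots$.
Each resulting closed interval $[\alpha,\beta]$ satisfies
\begin{equation}\label{eq:mesh}
t\notin(\alpha,\beta)\quad\text{and}\quad\beta-\alpha\le\zeta\operatorname{dist}(t,[\alpha,\beta])+h/N
\qquad\text{for all }t\in T_i.
\end{equation}
The products of these intervals form a cover $\W(z,\xi)$ of $\Theta$ by at most $(\Lambda^{O(1)}/\xi)^k$ cells.

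\begin{theorem}[Undecided support bound]\label{thm:undecided}
If a measure $\omega$ satisfies \eqref{eq:flat}, then every $Q\in\W(z,\xi)$ satisfies
\[
\omega(U(Q))\le\xi\,\omega(V(Q,z))+r_0.
\]
\end{theorem}
\begin{proof}
Slice every cube along the cut points of $z$. This gives $\Lambda^{O(k)}$ \emph{tiles}, and $f_z$ is constant on each.
Fix a tile $E$, inside a cube $S$, and a leaf whose label differs from the value of $f_z$ on $E$. Let $E^-$ be the
set of points of $E$ that reach this leaf for all $\theta\in Q$, and $E^+$ the set that reach it for some $\theta\in Q$.
As the tile and the leaf vary, the sets $E^-$ are disjoint subsets of $V(Q,z)$, and the sets $E^+\setminus E^-$ cover $U(Q)$.

Suppose $E^+\ne\emptyset$. A comparison on the path to the leaf has a constant outcome on $S$, for all $\theta\in\Theta$,
unless its symbol's bin is the corresponding side of $S$. By \eqref{eq:sep}, at most one comparison per attribute is of the latter kind.
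So $E^-$ and $E^+$ are boxes, obtained from $E$ by moving at most one face in each attribute.
Let $s_j^-\le s_j^+\le1$ be their side lengths divided by $h$.

Consider a comparison $x_j\le\theta_i$ of the latter kind; the opposite direction is symmetric. Let $\theta_i$ range over
$[\alpha,\beta]$ in $Q$. The side of $E$ is $(t,t']$ with $t,t'\in T_i$. By \eqref{eq:mesh}, either $s_j^-=s_j^+$, or
$[\alpha,\beta]\subseteq[t,t']$ and the two lengths are $\alpha-t$ and $\beta-t$. In all cases,
$s_j^+\le(1+\zeta)s_j^-+1/N$. Lowering one factor of $\prod_js_j^+$ by $1/N$ lowers the product by at most $1/N$, so
\[
|E^+\setminus E^-|\le\big((1+\zeta)^D-1\big)|E^-|+D/N\le\xi|E^-|/16+D/N.
\]
The set $E^+\setminus E^-$ is a disjoint union of at most $D$ boxes. Applying \eqref{eq:flat} to them and then to $E^-$ gives
\[
\omega(E^+\setminus E^-)\le\xi N_S|E^-|/4+O(k\tau)\le\xi\,\omega(E^-)+O(k\tau).
\]
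Summing over tiles and leaves proves the bound.
\end{proof}

Call a set \emph{$r$-separated} if all its pairwise distances exceed $r$.

\begin{corollary}[Bounds on balls]\label{cor:balls}
Let $\omega$ satisfy \eqref{eq:flat}, give $\Theta$ the pseudometric defined by $\omega$, and let $r'\ge r\ge r_0$.
\begin{itemize}
\item[(a)] A $2r$-separated subset of a ball of radius $r'$ has at most $(\Lambda^{O(1)}r'/r)^k$ points.
\item[(b)] All members of a ball of radius $r$ agree with its center outside one subset of $\X$ of measure $\Lambda^{O(k)}r$.
\item[(c)] If $\omega=\hat\nu$ and $t>0$, then a $(t/4)$-separated set of feasible points in a ball of radius $8(t+r_0)$ has at most $\Lambda^{O(k^2)}$ points.
\end{itemize}
\end{corollary}
\begin{proof}
Let $z$ be the center. By \eqref{eq:sandwich}, if a cell $Q$ meets the ball, then $\omega(V(Q,z))$ is at most the radius.
For (a), such cells of $\W(z,r/r')$ have $\omega(U(Q))\le2r$, and so contain at most one of the points each.
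For (b), take the union of $U(Q)\cup V(Q,z)$ over such cells of $\W(z,1)$.
Part (c) follows from (a) if $t\ge8r_0$. Otherwise, each cell of $\W(z,1)$ that meets the ball leaves $O(r_0)$
observations undecided. The points are pairwise inequivalent, so Lemma~\ref{lem:enum} bounds their number.
\end{proof}

\subsection{Square-root Similar Support Bound}\label{sec:sqrt}

For complete models, the idea of the similar support bound is the inequality
$|L(\theta)-L(\theta')|\le\hat\rho(\theta,\theta')$. It is too weak for our purpose. With random labels, for instance, all losses
lie within about $\sqrt N$ of one another, so the inequality cannot discard a cell of much larger diameter.
We separate the loss into a smooth trend, which we can minimize directly, and a remainder of square-root size.

\begin{theorem}[Square-root similar support bound]\label{thm:sqrt}
From any data that pass the screening test, we can compute in time $N\Lambda^{O(k)}$ a number $\Gamma$ and a polynomial $P$ of
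degree at most $k(m+1)$, with $|P|\le N^2$ on $\Theta$, such that
\begin{equation}\label{eq:sqrt}
\big|(L-P)(\theta)-(L-P)(\theta')\big|\le\Gamma\sqrt{1+\hat\rho(\theta,\theta')}
\qquad\text{for all }\theta,\theta'\in\Theta.
\end{equation}
For $\sigma$-smoothed data, $\Gamma\le\Lambda^{O(k)}$ outside a negligible event.
\end{theorem}
\begin{proof}
Let $\hat\mu=\sum_n(1-2y_n)\delta_{x_n}$, so that $L(\theta)=\sum_ny_n+\hat\mu(f_\theta=1)$. Rescale each cube to $[0,1]^D$.
Let $\psi_1,\psi_2,\dots$ be the orthonormal products of Legendre polynomials of degree at most $m$ in each variable. There are
$(m+1)^D$ of them, each bounded by $(2m+1)^{D/2}$. On each cube $S\subseteq\X$ define
\[
\hat g=\sum_l\Big(\int_S\psi_l\,d\hat\mu\Big)\psi_l,\qquad\text{and set}\qquad
P(\theta)=\int_{\X\cap\{f_\theta=1\}}\hat g .
\]
Always $|\hat g|\le N(2m+1)^{2D}$, which gives the bound on $|P|$. As in the proof of Theorem~\ref{thm:undecided}, the part of a cube
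that reaches a leaf is either empty for all $\theta$, or is a box with at most one variable face per attribute, located at a symbol.
So $P$ is a polynomial of the stated degree, and we can write down its coefficients.

\emph{The certificate.} Let $e(B)=\hat\mu(B)-\int_B\hat g$. Each cube has at most $(m+1)^D2^m$ dyadic boxes of volume at least $2^{-m}$.
Each observation lies in at most $(m+1)^D$ of them, so we can compute $e$ and $\hat\nu$ on all of them in time $N\Lambda^{O(k)}$.
Let $\Gamma_0$ be the largest of the numbers
\[
\frac{|e(B)|}{\sqrt{1+\hat\nu(B)}}\quad(B\text{ dyadic},\ |B|\ge2^{-m})
\qquad\text{and}\qquad
\hat\nu(B)+(2m+1)^{2D}\quad(B\text{ dyadic},\ |B|=2^{-m}).
\]
An interval splits into at most $2m$ dyadic intervals and two remainders, each inside a dyadic interval of length $2^{-m}$.
Hence a box splits into at most $(2m+2)^D$ pieces, each of which is a dyadic box of volume at least $2^{-m}$ or lies inside a
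dyadic box of volume $2^{-m}$. Either way, a piece $B$ has $|e(B)|\le\Gamma_0\sqrt{1+\hat\nu(B)}$.

Split $\{f_\theta\ne f_{\theta'}\}$ by cubes and pairs of leaves, and then into pieces. The number of pieces is at most an explicit
$\Pi=\Lambda^{O(k)}$. The left side of \eqref{eq:sqrt} is at most the sum of $|e|$ over the pieces, so \eqref{eq:sqrt} holds with
$\Gamma=\Pi\Gamma_0$.

\emph{The size of $\Gamma$.} On a rescaled cube $S$, the density $g$ of $\E\hat\mu$ is a signed sum of at most $N$ products of $D$ factors
$t\mapsto\eta\phi(c+\eta t)$. Here $\phi$ is the standard normal density and $\eta=h/\sigma\le1/100$. Since $|\phi|\le1$ within distance $1$ of the real
axis, Cauchy's estimate gives $|\phi^{(l)}|\le l!$ on the real axis. So each factor is within $\eta^{m+2}\le1/N$ of its Taylor polynomial of degree $m$, and both are
bounded by $1$. Thus $g$ is uniformly within $D$ of the span of the $\psi_l$. The orthogonal projection onto this span has norm at most
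$(2m+1)^{2D}$ on $L^\infty$, so it changes $g$ by at most $\Lambda^{O(k)}$.

That projection of $g$ is $\E\hat g$. Each coefficient of $\hat g$ is a sum of independent terms bounded by $\Lambda^{O(k)}$, with total variance
at most $\Lambda^{O(k)}(1+N_S)$. By Bernstein's inequality it is within $\Lambda^{O(k)}\sqrt{1+N_S}$ of its mean, except with probability $2e^{-\tau}$.
So outside a negligible event, $|\hat g-g|\le\Lambda^{O(k)}\sqrt{1+N_S}$ on every cube. With Lemma~\ref{lem:uniform}(a) and~(b), every box $B\subseteq S$ then has
\[
|e(B)|\le|\hat\mu(B)-\E\hat\mu(B)|+|B|\sup_S|\hat g-g|
\le\Lambda^{O(k)}\sqrt{1+N_S|B|}\le\Lambda^{O(k)}\sqrt{1+\hat\nu(B)}.
\]
Also $\hat\nu(B)=O(\tau)$ when $|B|=2^{-m}$. Therefore $\Gamma_0\le\Lambda^{O(k)}$.
\end{proof}

Inequality \eqref{eq:sqrt} is verified on the data at hand, so pruning with it is always sound.
The noise affects only how much it prunes.

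\subsection{Upper Bound on the Number of Near-optimal Models}\label{sec:count}

For any $\Delta\ge0$, let $\Near_\Delta=\{\theta\in F:L(\theta)\le\min_FL+\Delta\}$. We say that a fixed set of parameter vectors is
\emph{hit} if it meets $\Near_\Delta$. In this subsection the data are $\sigma$-smoothed. We first show that when one set is hit,
a set that clearly disagrees with it is unlikely to be hit as well.

\begin{lemma}[Isolation]\label{lem:isolation}
Let $A,B\subseteq F$ be fixed nonempty sets. Let $G$ be a fixed measurable subset of a cube $S\subseteq\X$, on which every member of $B$ predicts $q$ and
every member of $A$ predicts $1-q$. If $0<\epsilon\le1$ and $\nu(G)\ge C\tau(1+\Delta)^2/\epsilon^2$, for a large enough constant $C$, then
\[
\P[A\text{ and }B\text{ are hit}]\le\epsilon\,\P[A\text{ is hit}]+3e^{-\tau}.
\]
\end{lemma}
\begin{proof}
We first find a neighbor $S'$ of $S$ on which every $\theta\in\Theta$ predicts $q$. Take the path followed by some point of $G$ under some
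member of $B$. For each attribute in which the side of $S$ is the bin of a symbol on this path, shift $S$ by one bin, to the side that
the path takes. By \eqref{eq:sep}, the new bin belongs to no symbol on the path, and it lies on the same side of the path's other symbols as before.
So all of $S'$ follows the path, for every $\theta\in\Theta$. In particular $S'$ is disjoint from $G$.

Of the two regions $G$ and $S'$, call \emph{good} for observation $n$ the one where members of $A$ predict $y_n$.
Moving an observation from its other region to its good one lowers $L$ by exactly $1$ on $A$, leaves $L$ unchanged on $B$, and lowers $L$
by at most $1$ anywhere.

For each near observation, Lemma~\ref{lem:uniform} gives $\P[x_n\in S']\ge\P[x_n\in G]/2$. We can therefore draw it as follows.
With probability $\P[x_n\in G]$, declare it \emph{movable}, draw one candidate position from its law conditioned on $G$ and one from its law
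conditioned on $S'$, and choose between them by a fair coin. Otherwise, draw it from what remains of its law.
The number $s$ of movable observations has mean at least $\nu(G)-1$. By the Chernoff bound, $s\ge\nu(G)/4$ except with probability $e^{-\tau}$.

Realize the coins by ordering the movable observations uniformly at random, drawing $Y\sim\operatorname{Bin}(s,1/2)$, and giving exactly the first $Y$ their
good positions. Condition on everything except $Y$, with $s\ge\nu(G)/4$. When $Y=t$, write
\[
\alpha(t)=\min_AL-\min_FL,\qquad\beta(t)=\min_BL-\min_FL.
\]
Then $\alpha$ is nonincreasing, and $\beta-\alpha$ increases by exactly $1$ at each step. If both sets are hit, then $|\beta-\alpha|\le\Delta$.
So any two values of $t$ at which both are hit differ by at most $2\Delta$.

By Hoeffding's inequality, $|Y-s/2|\le\sqrt{\tau s}$ except with probability $2e^{-2\tau}$. Let $t_0$ be the least value in this range at which both sets
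are hit; if there is none, we are done. Since $\alpha$ is nonincreasing, $A$ is hit whenever $Y\ge t_0$. For $|t-s/2|\le2\sqrt{\tau s}$,
\[
\frac{\P[Y=t+1]}{\P[Y=t]}=\frac{s-t}{t+1}=1\pm O\big(\sqrt{\tau/s}\big).
\]
Hence all values in $[t_0,t_0+\sqrt{s/\tau}]$ have probability within a constant factor of $\P[Y=t_0]$. For large $C$ we have
$2\Delta\le\sqrt{s/\tau}$, and
\[
\P[t_0\le Y\le t_0+2\Delta]\le O\big((1+\Delta)\sqrt{\tau/s}\big)\,\P[Y\ge t_0]\le\epsilon\,\P[Y\ge t_0].
\]
Averaging over the conditioning completes the proof.
\end{proof}

\begin{theorem}[Upper bound on the number of near-optimal models]\label{thm:count}
For every $r\ge r_0$ and $\Delta\ge0$, the set $\Near_\Delta$ can be covered by a random number $X$ of $\rho$-balls of radius $2r$, with
\[
\E X\le\Lambda^{O(k^2)}(1+\Delta^2/r)^k.
\]
\end{theorem}
\begin{proof}
All distances here are in $\rho$. Fix a maximal $2r$-separated set $Z_0\subseteq F$. It is not random, and $|Z_0|\le N^{k+1}$ by Corollary~\ref{cor:balls}(a).
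For $z\in Z_0$, let $A_z$ be the set of feasible points within $2r$ of $z$. These sets cover $F$. Let $X$ be the number that are hit.

Put $r'=\Lambda^{C'k}(r+\Delta^2)$, for a large constant $C'$, and fix $z\in Z_0$. Suppose that a cell $Q\in\W(z,1)$ contains a feasible point farther than $r'$ from $z$.
By \eqref{eq:sandwich} and Theorem~\ref{thm:undecided}, $r'<2\nu(V(Q,z))+r_0$. Remove from $V(Q,z)$ the set of measure $\Lambda^{O(k)}r$ outside which all of $A_z$
agrees with $z$ (Corollary~\ref{cor:balls}(b)). What remains has measure at least $r'/4$. Split it by cubes and by the value of $f_z$ into $\Lambda^{O(k)}$ parts, and let $G$ be the heaviest.
For large $C'$, Lemma~\ref{lem:isolation} applies to $A_z$, $Q\cap F$ and $G$, with $\epsilon=1/(2|\W(z,1)|)$.

Let $\mathcal E_z$ be the event that all of $\Near_\Delta$ lies within $r'$ of $z$. Summing over the cells $Q$ just considered,
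\[
\P[A_z\text{ is hit}]\le\P[\mathcal E_z]+\tfrac12\P[A_z\text{ is hit}]+3Ne^{-\tau}.
\]
We rearrange and sum over $z$. Since $e^{-\tau}\le N^{-20k}$, this gives $\E X\le2\sum_z\P[\mathcal E_z]+1$.
In any outcome, every $z$ for which $\mathcal E_z$ occurs lies within $r'$ of one minimizer of $L$ on $F$. By Corollary~\ref{cor:balls}(a), there are at most
$(\Lambda^{O(1)}r'/r)^k$ such $z$.
\end{proof}

Thus, at scale $r$ we can afford to keep every model that is within $\Lambda^{O(k)}\sqrt r$ mistakes of the optimum.
This is the accuracy that Theorem~\ref{thm:sqrt} provides.

\section{Incremental Computation}

Algorithm~\ref{alg:frame} searches one frame. It maintains a set $Z$ of \emph{centers} whose $\hat\rho$-balls of radius $r$ cover $\Near_\Delta$, and it halves $r$ in each round.
The cells are rebuilt around the new centers every time. Otherwise, cells that differ only in a hidden cut point would multiply from round to round.

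\begin{algorithm}[t]
\caption{Branch-and-bound within a frame.}\label{alg:frame}
\begin{algorithmic}
\State Compute $P$ and $\Gamma$ \Comment{Theorem~\ref{thm:sqrt}}
\State $Z\gets\{\text{the least point of }F\}$, \quad $r\gets N$
\Loop
 \State $\Q\gets\bigcup_{z\in Z}\{Q\in\W(z,1/8):Q\cap F\ne\emptyset,\ \hat\nu(V(Q,z))\le r\}$ \Comment{Branch}
 \If{$r<1$, or some $Q\in\Q$ has $\hat\nu(U(Q))>r/4$}
  \State \Return the points that Lemma~\ref{lem:enum} lists for the cells of $\Q$
 \EndIf
 \State $\delta\gets1+\Gamma\sqrt{1+r}$
 \For{$Q\in\Q$}
  \State $\theta_Q\gets$ the least point of $Q\cap F$
  \State $P_Q\gets$ a number within $1$ of $\min_{Q\cap F}P$
  \State $b(Q)\gets L(\theta_Q)-P(\theta_Q)+P_Q-\delta$ \Comment{Lower bound on $L$ over $Q\cap F$}
 \EndFor
 \State Discard every $Q$ with $b(Q)>\min_{Q'\in\Q}b(Q')+2\delta+\Delta$ \Comment{Bound}
 \State $Z\gets$ a maximal $(r/4)$-separated subset, under $\hat\rho$, of the remaining points $\theta_Q$
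 \State $r\gets r/2$
\EndLoop
\end{algorithmic}
\end{algorithm}

To compute $P_Q$ we use a theorem of \citet{renegar92}: whether $s$ polynomial inequalities of degree at most $e\ge2$ in $k$ real variables have a common solution
can be decided with $(se)^{O(k)}$ arithmetic operations and comparisons. The set $Q\cap F$ is defined by $O(k)$ linear inequalities, and $|P|\le N^2$.
Bisection on the value of $P$ therefore finds $P_Q$ in time $\Lambda^{O(k)}$.

The full algorithm treats each skeleton by interleaving two procedures, and stops when either finishes. One is exhaustive search. The other runs only if the screening test passes, and
applies Algorithm~\ref{alg:frame} to every frame with $F\ne\emptyset$. A skeleton without symbols is simply evaluated.
Finally, the algorithm outputs those returned models whose objective is within $\Delta/N$ of the best returned.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
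\emph{Correctness.} By Lemma~\ref{lem:frames}, it suffices to show that Algorithm~\ref{alg:frame} returns an equivalent of every $\theta\in\Near_\Delta$.
We claim that at the start of each round, each such $\theta$ is within $\hat\rho$-distance $r$ of a center. This holds for $r=N$. When it holds,
\eqref{eq:sandwich} shows that $\theta$ lies in a cell $Q\in\Q$. If the algorithm returns in this round, it lists an equivalent of $\theta$.

Otherwise, every cell of $\Q$ has diameter at most $r/4$, and \eqref{eq:sqrt} gives
\begin{equation}\label{eq:bound}
b(Q')\le\min_{Q'\cap F}L\le b(Q')+2\delta\qquad\text{for all }Q'\in\Q.
\end{equation}
So $b(Q)\le\min_FL+\Delta\le\min_{Q'}b(Q')+2\delta+\Delta$, and $Q$ is kept. Now $\theta$ is within $r/4$ of $\theta_Q$, which is within $r/4$ of a new center.
This proves the claim. No assumption on the data was used.

\emph{The number of centers.} Fix a skeleton. The exceptional events of Lemma~\ref{lem:uniform} and Theorem~\ref{thm:sqrt}, over all its frames, have probability $O(N^{-9k})$.
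Exhaustive search caps the time and output size at $O(N^{5k})$, so these events contribute $O(1)$ to the expectations. Assume that none occurs, and fix a frame.

Some cell of $\Q$ contains a minimizer of $L$ on $F$, so $\min_{Q'}b(Q')\le\min_FL$. By \eqref{eq:bound}, every cell kept in round $r$ therefore meets $\Near_{\Delta+4\delta}$.
This set lies in $\Near_{\Delta_r}$ for a nonrandom $\Delta_r=\Delta+\Lambda^{O(k)}\sqrt{1+r}$.
Theorem~\ref{thm:count} covers $\Near_{\Delta_r}$ by $X_r$ balls of $\rho$-radius $2(r+r_0)$, where unconditionally
\[
\E X_r\le\Lambda^{O(k^2)}(1+\Delta)^{2k}.
\]
Since $\hat\rho\le2\rho+r_0$, the new centers lie in $X_r$ balls of $\hat\rho$-radius $6(r+r_0)$. By Corollary~\ref{cor:balls}(c), there are at most $\Lambda^{O(k^2)}X_r$ of them.

\emph{The work per center.} A center generates $\Lambda^{O(k)}$ cells, and each is tested and bounded in time $N\Lambda^{O(k)}$.
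To select new centers without comparing all pairs, we store with each center the list of centers within distance $8r$. These lists have length $\Lambda^{O(k^2)}$, by Corollary~\ref{cor:balls}(c).
Each $\theta_Q$ is within $5r/4$ of the center that generated it. So two such points within distance $4r$ come from centers within distance $8r$.
Thus $\Lambda^{O(k^2)}$ distance computations per cell suffice both for greedy selection and for the next round's lists.

By Theorem~\ref{thm:undecided}, every $Q\in\Q$ has $\hat\nu(U(Q))\le r/8+r_0$. So the algorithm returns only when $r<8r_0$, and then each cell leaves at most $2r_0$ observations undecided.
The final enumeration lists $\Lambda^{O(k^2)}$ points per center, in time $N\Lambda^{O(k^2)}$.

There are at most $m+2$ rounds per frame, and $M^K\Lambda^{O(k)}$ frames in all. Summing expectations gives both bounds in the theorem.
\end{proof}

\section{Hardness under Other Kinds of Noise}

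Theorem~\ref{thm:count} uses only that the noise has light tails and a slowly varying density, which is also true of Laplace noise.
Theorem~\ref{thm:sqrt} uses more, namely that polynomials of low degree approximate the density extremely well. Some such property is needed.
A kink or a jump in the density lets an adversary preserve fine structure through the noise, by placing observations of opposite labels close together.

\begin{theorem}[Hardness under rough or small noise]\label{thm:hard}
Let the noise be independent across observations and attributes, with one of these laws:
\begin{itemize}
\item[(i)] Laplace with a fixed scale $0<\sigma\le1$;
\item[(ii)] uniform on $[-\sigma,\sigma]$, for a fixed $0<\sigma\le1/20$;
\item[(iii)] Gaussian with standard deviation $N^{-c}$, for a fixed $c>0$.
\end{itemize}
Suppose that, for all centers and labels, an optimal list (or tree) over the $2J$ single-clause templates can be found in expected time $\varphi(K,J)N^{O(1)}$, for some function $\varphi$.
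Then $J$-Clique on $n$-vertex graphs has a bounded-error algorithm with expected time $\varphi'(J)n^{C}$, for a constant $C$ independent of $J$, in the same machine model equipped with samples of the noise.
\end{theorem}
\begin{proof}
The reduction is given in Appendix~\ref{app:hard}.
\end{proof}

Clique is W[1]-complete, and no such algorithm is expected. Under this assumption, the range $\sigma\ge N^{-o(1)}$ in which Theorem~\ref{thm:main} gives almost-linear time
cannot be extended to any inverse polynomial.

\section{Conclusion and Directions for Future Work}

Under Gaussian perturbation, optimizing over all cut points costs only a polylogarithmic factor more than fixing them, and the certificate of optimality is kept.
Two ideas of \citet{corels} make this possible. Their support bound rules out the degenerate models that would defeat our subdivision. Their similar support bound, once a fitted trend is
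subtracted, is strong enough to prune at every scale.

The result has limits. The factor $\Lambda^{O(k^2)}$ is far too large for the algorithm to be used as written, and we have not implemented it. Inequality \eqref{eq:sqrt} is sound
on any data, however, so it could be tried with a low-degree trend inside existing solvers. We do not know whether $k^2$ can be replaced by $k$.

For lists of conjunctions, we have not removed the resolution $\gamma$. Without it, two rules of large support can leave between them an arbitrarily thin gap whose position is free.
Condition \eqref{eq:sep} then fails, and whether near-linear smoothed time is still possible remains open.

\appendix

\section{Proof of Lemma~\ref{lem:uniform} (Local Uniformity)}\label{app:uniform}

Let observation $n$ be near $S$. On $S$ and its neighbors, each coordinate is within $\sigma\tau+2h\le2\sigma\tau$ of the center. So each partial derivative of the log-density is at most $2\tau/\sigma$ in absolute value,
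and the log-density varies by at most $3hD\cdot2\tau/\sigma<\ln2$. An observation that is not near lands in $S$ with probability at most $e^{-\tau^2/2}\le1/N$.
Hence every measurable $E\subseteq S$ has
\begin{equation}\label{eq:mean}
N_S|E|/2\le\nu(E)\le2N_S|E|+1,
\end{equation}
which implies \eqref{eq:flat} for $\nu$.

For (a), put a grid of mesh $h/N$ on each cube. In total there are at most $N(N+1)^{2k}$ grid boxes. For a given grid box and label, Bernstein's inequality gives (a)
except with probability $2e^{-\tau}\le2N^{-20k}$. The union of these events is negligible. Any other box lies between two grid boxes, the inner one possibly empty, whose volumes differ by at most $2D/N$.
By \eqref{eq:mean}, their $\nu$-measures differ by at most $4D+1=O(\tau)$. So (a) holds for all boxes.

For (b), part (a) gives $|\hat\nu(B)-\nu(B)|\le\nu(B)/2+O(\tau)$. With \eqref{eq:mean}, this proves \eqref{eq:flat} for $\hat\nu$.
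The set $\X\cap\{f_\theta\ne f_{\theta'}\}$ is a disjoint union of $\Lambda^{O(k)}$ boxes, and summing over them gives $\hat\rho\le2\rho+r_0$.

For (c), the probability that some value leaves $(-\tau,\tau)$ is at most $2Nke^{-(\tau-1)^2/2}$. An interval of length $2h$ is covered by three consecutive bins, whose expected count is at most
$3hN/\sigma\le\lambda N/12$. By the Chernoff bound, that count reaches $\lambda N/2$ with probability at most $2^{-\lambda N/2}$. This is at most $e^{-\tau}$, because $N\ge\Lambda^{C_1k}$.
A union bound over the $\Lambda^{O(1)}$ relevant triples of bins finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:hard} (Hardness under Rough or Small Noise)}\label{app:hard}

By the standard reduction, we may take a graph with $J\ge2$ parts, each a copy of $\{1,\dots,n\}$, and ask for a clique with one vertex in each part. We assume that $n$ is large in terms of $J$ and the noise law.
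For $i<j$, let $A_{ij}(u,v)$ indicate an edge between vertex $u$ of part $i$ and vertex $v$ of part $j$. Set it to $0$ when $u=0$ or $v=0$.

\paragraph{A weighted instance on a grid.}
Let $e_1,\dots,e_J$ be the unit vectors, $p=n^7$, and $H=(J+1)p$. Place \emph{anchors} of weight $H$ at the origin and of weight $-H$ at each $(n+1)e_i$.
For $i<j$ and $1\le u,v\le n$, place a \emph{light} point at $ue_i+ve_j$, with weight
\[
A_{ij}(u,v)-A_{ij}(u-1,v)-A_{ij}(u,v-1)+A_{ij}(u-1,v-1).
\]
We allow extra light points that have some coordinate above $n+1$, provided that the total absolute weight of all light points stays below $p$.
The \emph{gain} of a model $d$ is the weight on which it predicts $1$, minus $p|d|$.

For $t\in\{0,\dots,n\}^J$, a list of length $J$ predicts $1$ exactly on $\{x\le t\}$. By telescoping, its gain is $p+\sum_{i<j}A_{ij}(t_i,t_j)\ge p$.
We claim that every other model has gain below $p$. This is clear for a model that predicts $0$ at the origin or $1$ at a negative anchor.
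Otherwise, the path of the origin separates $0$ from $n+1$ on every attribute, so the length is at least $J$. If it is more than $J$, the gain is below $H+p-(J+1)p=p$.
If it is exactly $J$, every leaf off that path contains a negative anchor, so the model is one of the lists above. Therefore the maximum gain $g^*$ is an integer, and it equals $p+\binom J2$ exactly when there is a clique.

\paragraph{Undoing the noise.}
Let $I_0=[0,0.2]$ and $I_{n+1}=[0.3,0.5]$, and divide $[0.2,0.3]$ into equal intervals $I_1,\dots,I_n$. For each level $v$ we give a signed measure $\alpha_v$, with boundedly many atoms in $[0,1]$,
whose convolution with the noise is a probability measure $\beta_v$ on $I_v$, apart from one harmless term in case~(ii). Its total variation will be bounded for $v\in\{0,n+1\}$, and $O(n^2)$ otherwise.

In case (i), for $I_v=[t-\epsilon,t+\epsilon]$, take
\[
\alpha_v=\frac{2\cosh(\epsilon/\sigma)\,\delta_t-\delta_{t-\epsilon}-\delta_{t+\epsilon}}{2\cosh(\epsilon/\sigma)-2}.
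\]
Its convolution with the Laplace density has mass $1$, is a positive multiple of $\sinh((\epsilon-|x-t|)/\sigma)$ on $I_v$, and vanishes elsewhere.

In case (ii), take $\alpha_0=\delta_{0.1}$ and $\alpha_{n+1}=\delta_{0.4}$. Choose an integer $l$ with $2l\sigma\in[0.3,0.4]$. For $I_v=[t,t+\epsilon]$ with $1\le v\le n$, take
\[
\alpha_v=\frac{2\sigma}{\epsilon}\sum_{i=0}^{l-1}\big(\delta_{t+(2i+1)\sigma}-\delta_{t+\epsilon+(2i+1)\sigma}\big).
\]
Its convolution is the uniform law on $I_v$ minus the uniform law on $I_v+2l\sigma$. The translates lie to the right of $I_{n+1}$, and we treat them as further levels.
They add three extra light points for each original one, so the total light weight is $O(J^2n^2)<p$.

In case (iii), take a unit atom at the midpoint of $I_v$. We will have $N^{-c}\le n^{-2}$, so with probability $1-o(1)$ no value leaves its interval.
We condition on this event, which preserves independence.

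\paragraph{The data set.}
Replace each weighted grid point $(v_1,\dots,v_J)$ by its weight times $\alpha_{v_1}\otimes\dots\otimes\alpha_{v_J}$. Let $T=n^{C_2}$, where $C_2\ge8$, and $C_2\ge2/c$ in case (iii).
For each resulting atom, of weight $s$, create $\lceil T|s|\rceil$ observations centered there, labeled $1$ if $s>0$ and $0$ otherwise.
Only two coordinates of a light point use the levels $1,\dots,n$. So the light atoms have total absolute weight $O_J(n^6)$, and
\[
2Tp\le N\le O_J(Tp),
\]
where $O_J$ hides factors that depend on $J$ and the noise law. Set $\lambda=Tp/N$. Then $\lambda\le1/2$ and $K=O_J(1)$.

Up to a rounding error of total mass $O_J(n^2)$, the expected measure of positive minus negative observations is $T$ times the measure obtained by spreading each grid point over
$\beta_{v_1}\otimes\dots\otimes\beta_{v_J}$. Spreading does not change the maximum gain. Indeed, cut points at ends of the intervals realize the optimal list.
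Conversely, draw one value from $\beta_v$ for each attribute and level, independently. These values increase with the level, so any model induces a model of the same length on the grid.
The gain of the former is the expected gain of the latter.

Boxes cut out at most $(N+1)^{2J}$ subsets of the observations. By symmetrization and Hoeffding's inequality, with probability $0.9$ the signed count in every box is within $O(\sqrt{JN\log N})$ of its mean.
A model predicts $1$ on at most $K+1$ disjoint boxes. Therefore
\[
\sum_{i=1}^Ny_i-N\min_dR(d)=Tg^*\pm O_J\big(\sqrt{Tp\log n}\big)=T\,(g^*\pm o(1)).
\]
An optimal model thus reveals $g^*$, and with it whether there is a clique. Since $N=O_J(n^{C_2+7})$, the running time is as claimed. \qed

\begin{thebibliography}{99}\small
\bibitem[Angelino et al.(2018)]{corels}
E.~Angelino, N.~Larus-Stone, D.~Alabi, M.~Seltzer, and C.~Rudin. Learning certifiably optimal rule lists for categorical data. \emph{JMLR}, 18(234):1--78, 2018.
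\bibitem[Backurs et al.(2016)]{backurs16}
A.~Backurs, N.~Dikkala, and C.~Tzamos. Tight hardness results for maximum weight rectangles. In \emph{ICALP}, 2016.
\bibitem[Beier and V\"ocking(2006)]{beier06}
R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35(4), 2006.
\bibitem[Brita et al.(2025)]{brita25}
C.~E. Brita, J.~G.~M. van der Linden, and E.~Demirovi\'c. Optimal classification trees for continuous feature data using dynamic programming with branch-and-bound. In \emph{AAAI}, 2025.
\bibitem[Erd\H{o}s(1945)]{erdos45}
P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51, 1945.
\bibitem[Grill et al.(2018)]{grill18}
J.-B. Grill, M.~Valko, and R.~Munos. Optimistic optimization of a Brownian. In \emph{NeurIPS}, 2018.
\bibitem[Hanneke(2007)]{hanneke07}
S.~Hanneke. A bound on the label complexity of agnostic active learning. In \emph{ICML}, 2007.
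\bibitem[Har-Peled and Mendel(2006)]{harpeled06}
S.~Har-Peled and M.~Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM J. Comput.}, 35(5), 2006.
\bibitem[Heile et al.(2026)]{heile26}
Z.~Heile, H.~McTavish, M.~Seltzer, and C.~Rudin. ArborEnum: Rashomon sets for decision trees with continuous features via exact, approximate, and anytime algorithms. arXiv:2608.04310, 2026.
\bibitem[Hu et al.(2019)]{hu19}
X.~Hu, C.~Rudin, and M.~Seltzer. Optimal sparse decision trees. In \emph{NeurIPS}, 2019.
\bibitem[Kalai and Teng(2008)]{kalai08}
A.~T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.
\bibitem[Kobourov et al.(2022)]{kobourov22}
S.~G. Kobourov, M.~L\"offler, F.~Montecchiani, M.~Pilipczuk, I.~Rutter, R.~Seidel, M.~Sorge, and J.~Wulms. The influence of dimensions on the complexity of computing decision trees. arXiv:2205.07756, 2022.
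\bibitem[Lin et al.(2020)]{lin20}
J.~Lin, C.~Zhong, D.~Hu, C.~Rudin, and M.~Seltzer. Generalized and scalable optimal sparse decision trees. In \emph{ICML}, 2020.
\bibitem[Mazumder et al.(2022)]{mazumder22}
R.~Mazumder, X.~Meng, and H.~Wang. Quant-BnB: A scalable branch-and-bound method for optimal decision trees with continuous features. In \emph{ICML}, 2022.
\bibitem[McTavish et al.(2022)]{mctavish22}
H.~McTavish, C.~Zhong, R.~Achermann, I.~Karimalis, J.~Chen, C.~Rudin, and M.~Seltzer. Fast sparse decision tree optimization via reference ensembles. In \emph{AAAI}, 2022.
\bibitem[Mulmuley et al.(1987)]{mulmuley87}
K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.
\bibitem[Renegar(1992)]{renegar92}
J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.}, 13(3), 1992.
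\bibitem[Rudin et al.(2022)]{rudin22}
C.~Rudin, C.~Chen, Z.~Chen, H.~Huang, L.~Semenova, and C.~Zhong. Interpretable machine learning: Fundamental principles and 10 grand challenges. \emph{Statistics Surveys}, 16, 2022.
\bibitem[Spielman and Teng(2004)]{spielman04}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51(3), 2004.
\bibitem[Whitney(1934)]{whitney34}
H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.}, 36, 1934.
\end{thebibliography}

\end{document}
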